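\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cV}{\mathcal{V}}
\def\qed{{\hfill{\vrule height5pt width3pt depth0pt}\medskip}}

\begin{document}
\begin{center}
{\Large \bf Universal and PSPACE-hard reachable sets for box
perturbations of the Kuramoto--Sivashinsky equation}

\vskip 0.5cm
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the Kuramoto--Sivashinsky equation with odd periodic
boundary conditions, or its Galerkin projection, with sufficiently many
modes perturbed by measurable functions with values in a small box. For
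every viscosity, a generic initial condition and every small time, we
prove that the reachable set is universal: each nonempty compact planar
set is approximated arbitrarily well by affine images of its
intersections with half-spaces. For a rational viscosity and box,
computing a prescribed number of digits of the support function of this
one set is PSPACE-hard.
\end{abstract}

\section{Introduction}

The aim of this paper is to find out how complicated the sets enclosed
by rigorous integrators of differential inclusions can be. We do this
for the equation which motivated the algorithm of Kapela and
Zgliczy\'nski \cite{KZ}.

We consider the perturbed Kuramoto--Sivashinsky equation in the Fourier
basis,
\begin{equation}
 x_k'=k^2(1-\nu k^2)x_k-k\sum_{j=1}^{k-1}x_jx_{k-j}
      +2k\sum_{j\geq1}x_jx_{j+k}+u_k(t),\qquad x(0)=x^0.
 \label{eq:KS}
\end{equation}
Here $\nu>0$, $1\leq k\leq n$ and $x_j=0$ for $j>n$. The value
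$n=\infty$ gives the PDE, and a finite $n$ gives its Galerkin
projection. The phase space $\cS$ is $\R^n$, or the space of rapidly
decreasing sequences if $n=\infty$. For some finite $N\leq n$ the
admissible perturbations are the measurable functions with
\begin{equation}
 |u_k(t)|\leq\epsilon_k\quad(k\leq N),\qquad u_k(t)=0\quad(k>N).
 \label{eq:box}
\end{equation}
The \emph{reachable set} $R$ consists of all resulting values of $x(T)$.
Inclusions of this form with $N=n$ appear in computer assisted proofs
\cite{ZM,Z}, where $u$ accounts for the discarded modes.

It is pointed out in \cite[Section 1.2]{KZ} that constant perturbations
need not fill the reachable set of an inclusion. One may still hope that
a richer family with finitely many parameters does, so that the
inclusion reduces to an ODE with parameters. Such families are used in
\cite{GC} to obtain a local error of third order. We show that for
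(\ref{eq:KS}) this hope fails in a very strong sense.

A \emph{cap} of $R$ is a set
$\{x\in R \mid \sum_{k\leq N}\ell_kx_k\leq c\}$. To \emph{evaluate the
support function} of $R$ means, given a rational vector
$\ell=(\ell_1,\dots,\ell_j)$ and an integer $p$ in unary, to return
$\sup_{x\in R}\ell\cdot x$ with an error at most $2^{-p}$. The set $R$
is fixed and is not a part of the input.

\begin{theorem}
\label{thm:main}
For every $d\geq1$ there exists $N_0$ with the following property. Let
$\nu>0$ and $N_0\leq N\leq n\leq\infty$, with $N$ finite. Then there is
a nonzero continuous polynomial $\Gamma$ on $\cS$, and for each $x^0$
with $\Gamma(x^0)\neq0$ there is $\rho>0$, such that the following holds
for all $T,\epsilon_1,\dots,\epsilon_N\in(0,\rho)$.
\begin{itemize}
\item[(a)] For every nonempty compact set $\mathcal K\subset\R^d$ and
every $\eta>0$ there are a cap $\mathcal C$ of $R$ and an affine map
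$\Lambda$ of the first $N$ coordinates, such that the Hausdorff distance
between $\Lambda(\mathcal C)$ and $\mathcal K$ is less than $\eta$.
\item[(b)] If $\nu$ and the $\epsilon_k$ are rational, then evaluating
the support function of $R$ is PSPACE-hard under polynomial-time Turing
reductions. If moreover $n<\infty$ and $x^0$, $T$ are rational, then it
can be done in polynomial space.
\end{itemize}
\end{theorem}

In part (a) the same set $R$ serves for all $\mathcal K$ and all $\eta$.
The theorem has two consequences for rigorous integration.

\begin{cor}
\label{cor:finite}
In the setting of Theorem~\ref{thm:main}, let $n<\infty$. Then $R$ is
not subanalytic, and it is not definable in any o-minimal expansion of
the real field. In particular, for each $J$ some point of $R$ is not
reached by any admissible perturbation made of at most $J$ polynomial
pieces of degree at most $J$.
\end{cor}

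\begin{cor}
\label{cor:order}
In the setting of Theorem~\ref{thm:main}, let $n<\infty$ and fix
rational $\nu$, $x^0$, $\epsilon_k$. Suppose that an algorithm, given a
rational time step $T\in(0,\rho)$ and a rational $\ell$, returns
$\sup_{x\in R}\ell\cdot x$ with an error $O(|\ell|T^7)$ in time
polynomial in the bit length of $(T,\ell)$. Then
$\mathrm{P}=\mathrm{PSPACE}$.
\end{cor}

For a given constant perturbation, in contrast, the Taylor method of any
fixed order runs within this time bound.

Reachable sets which are not subanalytic were constructed by
{\L}ojasiewicz and Sussmann \cite{LS}. Kupka \cite{Ku} showed that
chattering extremals are structurally stable in high dimensions (see
also \cite{BS}). PSPACE-hardness is known for Lipschitz ODEs \cite{Ka},
for robust reachability problems \cite{AB,BB} and for a fixed polynomial
vector field \cite{Bo}. Turing complete Euler flows were found in
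\cite{CM}. In these hardness and universality results the system, or the
metric, is designed to compute. In Theorem~\ref{thm:main} the equation
is given in advance, the initial condition is generic and the time is
short. We choose only the linear functionals applied to $R$. We know of
no earlier result of this kind for a classical equation.

Several ingredients of the proof are borrowed. The generation of new
modes by the quadratic term is the basic tool of Agrachev and Sarychev
\cite{AS}. Counter machines were compressed into bounded time, for
hybrid automata, in \cite{BD}. Our relaxation of a counter machine is in
the spirit of continuous Petri nets \cite{DA}, and expressing
complementarity by a quadratic penalty is a standard device in
optimization.

The paper is arranged as follows. Section~\ref{sec:sol} collects
standard facts about solutions. In Section~\ref{sec:indep} we prove that
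certain vectors from the expansion of $x(T)$ in powers of the
perturbation are linearly independent. In Section~\ref{sec:bounds} we
deduce that linear functionals of $x(T)$ reproduce a large class of
quadratic functionals of the perturbation. In Section~\ref{sec:machine}
such functionals are made to check runs of a counter machine. The
results stated above are proved in Section~\ref{sec:proofs}.

\subsection{Basic notation}
We write $e_k$ for the coordinate vectors of $\cS$, with the conventions
$e_0=0$, $e_{-k}=-e_k$, and $e_k=0$ for $k>n$. We put
$\|x\|_s=\sum_kk^s|x_k|$, $|x|=\|x\|_0$ and
$\epsilon=\max_k\epsilon_k$. A vector $\ell\in\R^N$ is identified with a
linear functional on $\cS$.

An estimate $O(\cdot)$ for a vector is meant in each of the norms
$\|\cdot\|_s$. In Sections~\ref{sec:sol}--\ref{sec:bounds} the constants
may depend on $s,\nu,N,n,x^0$ and on the modes chosen in
Section~\ref{sec:indep}. They do not depend on $T$, the $\epsilon_k$ or
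the perturbation.

\subsection{Warning}
We do not compute $N_0$, and the value given by our proof is much larger
than the number of modes used in practice. The theorem says nothing
about large times, large boxes or special initial conditions such as
$x^0=0$. The hardness concerns specially chosen directions and high
accuracy, so it does not conflict with the success of coarse enclosures
such as those of \cite{KZ}.

\section{Basic facts on solutions}
\label{sec:sol}

Equation (\ref{eq:KS}) has the form $x'=Lx+B(x,x)+u$, where $B$ is
symmetric bilinear and
\begin{equation}
\begin{split}
 Le_k&=\lambda(k)e_k,\qquad \lambda(k)=k^2-\nu k^4,\\
 B(e_a,e_b)&=-(a+b)e_{a+b}+(a-b)e_{a-b}.
\end{split}
\label{eq:LB}
\end{equation}
Solutions are understood in the integral sense.

\begin{lemma}
\label{lem:sol}
For $x^0\in\cS$ there is $T_0\in(0,1]$ such that for $\epsilon\leq1$ all
solutions exist on $[0,T_0]$ and are $O(1)$. Two solutions satisfy
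\[
 x(t)-\tilde x(t)=O\Big(\int_0^t|u-\tilde u|\Big).
\]
Let $x^*$ be the solution for a constant perturbation $u^*$, and let
$X(t,t')$ be the evolution operator of $A(t)=L+2B(x^*(t),\cdot)$. Then
$|x_k^*(t)|\leq Ce^{-kt}$, and $X(t,t')$ is uniformly bounded in each
norm $\|\cdot\|_s$. For $g=O(1)$ the function $X(t,t')g$ is smooth on
$0\leq t'\leq t\leq T_0$, and each of its derivatives is $O(1)$.
\end{lemma}
\textbf{Proof:} For $0<t\leq1$ we have
$ke^{t\lambda(k)}\leq Ct^{-1/4}$, hence
\[
 \|e^{tL}B(x,y)\|_s\leq C_st^{-1/4}(\|x\|_s\|y\|_0+\|x\|_0\|y\|_s).
\]
The contraction principle for Duhamel's formula in $\|\cdot\|_0$ gives
$T_0$. The displayed estimate is linear in the higher norm. So the
singular Gronwall lemma \cite[Lemma 7.1.1]{He} gives the bounds for $x$,
$x-\tilde x$ and $X$ in all norms.

We also have $ke^{t(\lambda(k)+k)}\leq Ct^{-1/4}$. The same contraction
argument therefore works in the norm $\sup_t\sum_ke^{kt}|x_k(t)|$, which
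gives the exponential decay. Smoothness follows by differentiating the
equation for $x^*$ and the identities $\partial_tX=A(t)X$ and
$\partial_{t'}X=-XA(t')$, since $L$ and $B$ are continuous on $\cS$.
\qed

Put $x^1=x^*(T)$ and define
\[
 A=A(T),\qquad \dot A=A'(T),\qquad
 A_p=\frac{d^p}{dr^p}X(T,T-r)\Big|_{r=0}.
\]
Thus $A_0=I$, $A_1=A$ and $A_2=A^2-\dot A$. The differential equation
expresses these operators as polynomials in $(x^1,u^*)$, built from $L$
and $B$. We use those formulas to define them at every point
$(x,u^*)\in\cS\times\R^N$. In the same way we define the bilinear maps
\begin{align*}
 F_1(g,g')&=AB(g,g'), & F_2(g,g')&=B(Ag,g'),\\
 F_3(g,g')&=A_2B(g,g'), & F_4(g,g')&=B(A_2g,g'),
\end{align*}
\[
 F_5(g,g')=AB(Ag,g')-B(\dot Ag,g')+B(Ag,Ag').
\]

\section{Directions generated by the perturbation}
\label{sec:indep}

\subsection{The choice of modes}
Fix $m\geq1$; its value will be chosen in Section~\ref{sec:proofs}.
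Choose an integer $k_*$ and a set
\[
 \cF=\{k_1,k_1',\dots,k_m,k_m'\}\subset(k_*/2,k_*]
\]
of $2m$ odd integers, such that the sums $a+b$ with $a\leq b$ in $\cF$
are distinct. For instance, take $k_*=2^{2m+1}+1$ and the numbers
$k_*-2^i$, $1\leq i\leq2m$. The positive differences of elements of
$\cF$ are then distinct as well, and they are smaller than all the sums.

We call $k_j$ and $k_j'$ \emph{twins} and put $g_j=e_{k_j}+e_{k_j'}$.
Let $\cE$ be the set of all the sums and positive differences. Its
elements are even. We assume that $N\geq N_0:=101k_*$ and put
\[
 \cG=\{1,\dots,3k_*\}\setminus(\cF\cup\cE),\qquad
 \cZ=\cE\cup\{3k_*+1,\dots,N\}.
\]
The sets $\cF,\cG,\cZ$ partition $\{1,\dots,N\}$.

Let $\cV(x,u^*)$ be the family of the following vectors, projected onto
the first $N$ coordinates:
\begin{itemize}
\item[(V0)] $e_k$ for $k\leq3k_*$;
\item[(V1)] $Ae_k$ for $k\in\cG$, and $A_pe_a$ for $a\in\cF$,
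 $1\leq p\leq5$;
\item[(V2)] $F_1(e_a,e_b)$ for $a\leq b$ in $\cF$, and $F_2(e_a,e_b)$
 for all $a,b\in\cF$;
\item[(V3)] $F_3(g_i,g_j)$ for $i\leq j$, and $F_4(g_i,g_j)$,
 $F_5(g_i,g_j)$ for all $i,j$.
\end{itemize}
We define $\Gamma(x)$ as the product, over $3k_*<k\leq N$, of the Gram
determinants of the families $\cV(x,0)\cup\{e_k\}$.

\subsection{Linear independence}

\begin{lemma}
\label{lem:indep}
For every $\nu>0$ the polynomial $\Gamma$ is not identically zero.
\end{lemma}
\textbf{Proof:} At $x=0$ all vectors (V1)--(V3) lie in the span of (V0).
We shall study their linear parts in $x$, which are operators applied to
$x$.

Put $M_g=2B(g,\cdot)$ and $J_g=[L,M_g]$, and abbreviate $M_a=M_{e_a}$,
$J_a=J_{e_a}$. By Duhamel's formula the linear part of $X(T,T-r)e_a$, as
a power series in $r$, is
$\int_0^re^{(r-t)\lambda(a)}e^{tL}M_ae^{-tL}dt$. The linear part of
$\dot Ag$ is $M_gL$. With $\beta=B(e_a,e_b)$ we obtain the following
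table.
\[
\begin{array}{l|l}
 \mbox{vector}&\mbox{linear part}\\ \hline
 A_pe_a&\sum_{i+j=p-1}\lambda(a)^j(\mathrm{ad}\,L)^iM_a\\
 F_1(e_a,e_b)&M_\beta\\
 2F_2(e_a,e_b)&M_bM_a\\
 F_3(e_a,e_b)&J_\beta+M_{L\beta}\\
 2F_4(e_a,e_b)&M_bJ_a+\lambda(a)M_bM_a\\
 2F_5(e_a,e_b)&[L,M_bM_a]+2\lambda(a)M_\beta+\lambda(b)M_bM_a
               +\lambda(a)M_aM_b
\end{array}
\]

By (\ref{eq:LB}), $M_ae_K=-2(K+a)e_{K+a}+2(K-a)e_{K-a}$. So for
$3k_*<K\leq N-3k_*$ each of our operators acts by
\[
 e_K\mapsto\sum_{|j|\leq3k_*}(K+j)\pi_j(K)e_{K+j},
\]
where $\pi_j$ is a polynomial, which we call the \emph{symbol at the
shift $j$}. Taking the commutator with $L$ multiplies $\pi_j$ by
\[
 \Delta_j(K)=\lambda(K+j)-\lambda(K)=-4\nu jK^3+\dots.
\]
Hence all symbols have degree at most 12.

\medskip
\emph{Step 1: two distinct modes.} Let $a\neq b$ be in $\cF$. Consider
the eight operators which come from $F_1$ and $F_3$ at $(e_a,e_b)$, and
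from $F_2,F_4,F_5$ at $(e_a,e_b)$ and $(e_b,e_a)$. We claim that no
nontrivial combination of them has zero symbols at both shifts $a\pm b$.

A direct computation gives
\begin{align*}
 M_\beta&=-(a+b)M_{a+b}+(a-b)M_{a-b},\\
 \tfrac12[M_a,M_b]&=(a-b)M_{a+b}-(a+b)M_{a-b}.
\end{align*}
The determinant of this system is $4ab\neq0$. So the span $W$ of
$M_\beta$, $M_bM_a$, $M_aM_b$ contains $M_{a\pm b}$. By the table, the
span of our eight operators contains $W$, $[L,W]$, $M_bJ_a$ and
$M_aJ_b$. Since $[L,M_aM_b]=J_aM_b+M_aJ_b$, it contains
\begin{equation}
 M_bJ_a,\quad M_aJ_b,\quad[J_a,M_b],\quad M_bM_a,\quad
 J_{a\pm b},\quad M_{a\pm b}.
 \label{eq:eight}
\end{equation}
It is therefore enough to prove the claim for the eight operators
(\ref{eq:eight}).

At the shift $a+b$ the symbols of the first four are $4$ times
\[
 (K+a)\Delta_a(K),\qquad (K+b)\Delta_b(K),\qquad S(K),\qquad K+a,
\]
where $S(K)=(K+b)\Delta_a(K+b)-(K+a)\Delta_a(K)$. At the shift $a-b$ we
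replace $b$ by $-b$ and $4$ by $-4$. The operators $J_{a\pm b}$ and
$M_{a\pm b}$ have the symbols $-2\Delta_{a\pm b}$ and $-2$ at the shift
$a\pm b$, and zero at the other of the two shifts. Expanding the
polynomials we find
\begin{equation}
 S(K)=\frac{a(4b-a)}{a+b}\Delta_{a+b}(K)
      +(10\nu a^2b^2-4ab)\Big(K+\frac{a+b}2\Big),
 \label{eq:S}
\end{equation}
and this identity remains valid with $-b$ in place of $b$.

Let $\alpha_1,\dots,\alpha_4$ be the first four coefficients of a
combination of (\ref{eq:eight}) with both symbols zero. The terms with
$K^4$ give $\alpha_1a\pm\alpha_2b=0$, so $\alpha_1=\alpha_2=0$. The
polynomials $\Delta_{a\pm b}$, $K$, $1$ are independent, so (\ref{eq:S})
gives
\[
 \alpha_3(10\nu a^2b^2\mp4ab)+\alpha_4=0
\]
for both signs. Hence $\alpha_3=\alpha_4=0$, and then the remaining four
coefficients vanish too.

\medskip
\emph{Step 2: all modes.} Take a combination of the linear parts of
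(V1)--(V3) with all symbols zero, and expand each $g_j$ into its two
modes. For $a\neq b$ the shifts $a\pm b$ occur only in the eight
operators of Step 1, so their coefficients vanish.

For any $i,j$, also for $i=j$, we can choose distinct modes $a$ in $g_i$
and $b$ in $g_j$. Thus all coefficients of (V3) vanish, as do those of
(V2) with $a\neq b$. At the shift $2a$ the symbols belonging to
$F_1(e_a,e_a)$ and $F_2(e_a,e_a)$ have degrees $0$ and $1$, which
removes the rest of (V2). Finally, for $a\in\cF\cup\cG$ the symbol
belonging to $A_pe_a$ at the shift $a$ has degree exactly $3(p-1)$. This
removes (V1).

\medskip
\emph{Step 3: the choice of a point.} Let
$y=\sum_{i=1}^{14}e_{7k_*i}$. The indices $7k_*i+j$ with $|j|\leq3k_*$
are distinct and lie in $(3k_*,N]$. Suppose that a combination of the
linear parts, applied to $y$, vanishes in all coordinates from
$(3k_*,N]$ except possibly one. Then each of its symbols has at least 13
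roots and so is zero. By Step 2 the combination is trivial.

In these coordinates the vectors (V1)--(V3) at $x=\theta y$, divided by
$\theta$, converge as $\theta\to0$ to their linear parts applied to $y$.
Hence $\Gamma(\theta y)\neq0$ for small $\theta\neq0$.
\qed

The term $-4ab$ in (\ref{eq:S}) comes from the second order part of $L$,
while the degree counts use its fourth order part. The proof needs both.

\section{Bounds for perturbations near a vertex of the box}
\label{sec:bounds}

From now on $\Gamma(x^0)\neq0$. For $(x,u^*)$ near $(x^0,0)$ the family
$\cV(x,u^*)$ is independent and its Gram matrix has a bounded inverse.
We can thus prescribe the values of a functional $\ell\in\R^N$ on this
family at will.

\subsection{The reference solution}
Consider the following conditions on $\ell$:
\begin{itemize}
\item $\ell e_k=0$ for $k\in\cF\cup\cG$;
\item $\ell e_{|a-b|}=1$ for $a\neq b$ in $\cF$, and
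 $\ell e_{a+b}=(|a-b|-c_{ab})/(a+b)$ for all $a,b\in\cF$, where
 $c_{aa}=1$, $c_{ab}=-1$ for twins, and $c_{ab}=0$ otherwise;
\item $\ell Ae_k=1$ for $k\in\cG$, and $\ell A_5e_a=5!$ for $a\in\cF$;
\item $\ell$ vanishes on all other members of $\cV(x,u^*)$.
\end{itemize}
The second condition gives $\ell B(e_a,e_b)=c_{ab}$, and $\ell_k\neq0$
for $k\in\cE$.

Let $\ell^0(x,u^*)$ be the orthogonal projection of a fixed rational
vector onto the affine space defined by these conditions. At $(x^0,0)$
no coordinate $\ell_k$ with $k>3k_*$ is constant on that space, because
$\Gamma(x^0)\neq0$. So we can choose the rational vector in such a way
that
\[
 \mu_k:=|\ell^0_k(x^0,0)|>0\qquad\mbox{for all }k\in\cZ.
\]
Let $\varsigma_k$ be the sign of $\ell^0_k(x^0,0)$ for $k\in\cZ$, and
let $\varsigma_k=1$ for $k\in\cF\cup\cG$.

Our reference perturbation is the vertex $u_k^*=-\varsigma_k\epsilon_k$
of the box. Every admissible perturbation has the form
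\[
 u_k(t)=u_k^*+\varsigma_kw_k(t),\qquad0\leq w_k(t)\leq2\epsilon_k.
\]
We have $(x^1,u^*)=(x^0,0)+O(T+\epsilon)$. Below, $A_p$, $F_i$, $\cV$
and $\ell^0$ are taken at $(x^1,u^*)$.

\subsection{The expansion of the solution}
Put $r=T-t$ and
\[
 v_j=\int_0^tw_{k_j},\qquad Y_j=\int_0^tv_j,\qquad
 \sigma_j=\int_0^t(w_{k_j'}-w_{k_j}).
\]
We also use the vector functions
\[
 \bar v=\sum_jv_jg_j,\qquad
 v=\sum_{a\in\cF}e_a\int_0^tw_a=\bar v+\sum_j\sigma_je_{k_j'}.
\]
Let $Y,Z$ be the first and the second primitive of $v$ starting from
zero, and let $\bar Y,\bar Z$ be those of $\bar v$. We measure the size
of $w$ by
\begin{equation}
 D(w)=\int_0^T\Big(\sum_j\sigma_j^2+r^5\sum_{k\in\cF}w_k
      +r\sum_{k\in\cG}w_k+\sum_{k\in\cZ}\mu_kw_k\Big)dt.
 \label{eq:D}
\end{equation}

\begin{lemma}
\label{lem:exp}
For $T\leq T_0$ and $\epsilon\leq1$ we have
\begin{align*}
 x(T)-x^1={}&\int_0^T\Big(\sum_{k\in\cZ}\varsigma_kw_ke_k
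   +\sum_{k\in\cG}w_k(I+rA)e_k
   +\sum_{a\in\cF}w_a\sum_{p=0}^5\frac{r^p}{p!}A_pe_a\Big)dt\\
 &+\int_0^T\big(B(v,v)+rF_1(v,v)+2F_2(Y,v)\big)dt\\
 &+\int_0^T\Big(\frac{r^2}2F_3(\bar v,\bar v)+2F_4(\bar Z,\bar v)
   +2rF_5(\bar Y,\bar v)\Big)dt\\
 &+\chi+O\big((T+\sqrt\epsilon)D(w)\big),
\end{align*}
where $\chi$ is a combination of the $e_k$ with $k\in\cF\cup\cG$.
\end{lemma}
\textbf{Proof:} Write $D=D(w)$. Let $\tilde w$ be the part of $u-u^*$ in
the modes outside $\cF$. Let $\hat x$ be the solution for the
perturbation $u-\tilde w$. Then
\[
 (x-\hat x)'=A(t)(x-\hat x)+B(x+\hat x-2x^*,x-\hat x)+\tilde w.
\]
By Lemma~\ref{lem:sol} the middle term is
$O(\epsilon\int_0^t|\tilde w|)$, hence
\[
 x(T)-\hat x(T)=\int_0^TX(T,t)\tilde w\,dt
   +O\Big(\epsilon\int_0^Tr|\tilde w|\,dt\Big).
\]
Expanding $X(T,t)$ in $r$ gives the sums over $\cZ$ and $\cG$, with an
error $O((T+\epsilon)D)$. It remains to treat the case when $w$ is
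supported in the modes from $\cF$.

Let $z=x-x^*$, $V(t)=\int_0^t|w|$ and
\begin{gather*}
 z_1(t)=\int_0^tX(t,t')w\,dt',\qquad
 z_2(t)=\int_0^tX(t,t')B(z_1,z_1)\,dt',\\
 z_3(t)=2\int_0^tX(t,t')B(z_1,z_2)\,dt'.
\end{gather*}
We have $z=O(V)$. Duhamel's formula gives in turn
$z-z_1=O(\int V^2)$, $z-z_1-z_2=O(\int V\int V^2)$ and
\begin{equation}
 z-z_1-z_2-z_3=
 O\Big(\int\Big(\int V^2\Big)^2+\int V\int V\int V^2\Big),
 \label{eq:quartic}
\end{equation}
where all integrals are primitives starting from zero.

We estimate multiple integrals by one rule. The earliest of the time
variables, say $T-r$, carries a factor $|w|$. Each other variable ranges
over an interval of length at most $r$, and each other factor $|w|$ is
$O(\epsilon)$.

In (\ref{eq:quartic}) there are seven variables, so at time $T$ this
term is $O(\epsilon^3\int r^6|w|)$. In $z_3(T)$ there are five.
Replacing each $X$ there by $I$ costs an additional factor $r$, so it
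produces an error $O(\epsilon^2\int r^5|w|)$. What remains is
$\chi=2\int B(v,\int B(v,v))$. This vector contains only odd modes not
exceeding $3k_*$, and these belong to $\cF\cup\cG$.

The Taylor expansion of $X(T,t)$ in $z_1(T)$ gives the sum over $\cF$,
with an error $O(\int r^6|w|)=O(TD)$.

In $z_2(T)$ there are three variables. We expand its kernel to second
order at the point where all of them equal $T$. The error is
$O(\epsilon\int r^5|w|)$. The expansion amounts to substituting
$I+rA+\frac12r^2A_2$ for $X(T,t)$ and $v+(A-r\dot A)Y+A_2Z$ for $z_1$,
and dropping the terms of higher order. Integration by parts gives
\[
 \int_0^TB(AY,AY)\,dt=2\int_0^TrB(AY,Av)\,dt.
\]
So we obtain the second and the third line of the assertion, but without
the bars.

Finally we insert the bars. Regard all functions as functions of $r$.
The terms with $F_4$ and $F_5$ are double integrals of bilinear
expressions in $v(r')$ and $v(r)$, with kernels $O(r+r')$. We have
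$v-\bar v=O(|\sigma|)$, and $v,\bar v,\sigma$ are all $O(V)$. Moreover
\[
 r^2V(r)\leq\int r^2|w|,\qquad \int rV\leq\int r^2|w|,\qquad
 \int V=\int r|w|,
\]
with the integrals taken over $[0,T]$. Hence inserting the bars changes
the third line by
\begin{equation}
 O\Big(\int|\sigma|\cdot\int r^2|w|+\int r|\sigma|\cdot\int r|w|\Big).
 \label{eq:bars}
\end{equation}
Splitting the integrals at $r=(D/\epsilon)^{1/6}$ gives
\[
 \int r^2|w|=O(\epsilon^{1/2}D^{1/2}),\qquad
 \int r|w|=O(\epsilon^{2/3}D^{1/3}).
\]
The Schwarz inequality gives $\int|\sigma|=O(D^{1/2})$. Using it for
$r<D^{1/9}$, and the bound $|\sigma|\leq V\leq Dr^{-5}$ for larger $r$,
we get $\int r|\sigma|=O(D^{2/3})$. Thus (\ref{eq:bars}) is
$O(\sqrt\epsilon D)$.
\qed

\subsection{Quadratic functionals of the perturbation}

\begin{definition}
A \emph{basic functional} $Q$ is a linear combination of the integrals
\[
 \int v_j,\qquad\int v_iv_j,\qquad\int Y_iv_j,\qquad\int Y_iY_j
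 \qquad(1\leq i,j\leq m)
\]
over the whole time interval. By $\|Q\|$ we denote the sum of the
absolute values of its coefficients.
\end{definition}

The next theorem is the link between the equation and the construction
of Section~\ref{sec:machine}.

\begin{theorem}
\label{thm:transfer}
Let $N\geq N_0$ and $\Gamma(x^0)\neq0$. There are $\rho,C>0$ such that
for $T,\epsilon<\rho$ and all admissible perturbations
\begin{equation}
 \tfrac12D(w)\leq\ell^0(x(T)-x^1)\leq2D(w).
 \label{eq:depth}
\end{equation}
Moreover, for each basic functional $Q$ there is $\ell_Q\in\R^N$ with
$|\ell_Q|\leq C\|Q\|$, such that for all admissible perturbations
\begin{equation}
 |\ell_Q(x(T)-x^1)-Q(w)|\leq C\|Q\|D(w).
 \label{eq:lQ}
\end{equation}
\end{theorem}
\textbf{Proof:} Apply $\ell^0$ to the formula of Lemma~\ref{lem:exp}. We
have $\ell^0\chi=0$, $\ell^0B(v,v)=\sum_j\sigma_j^2$, and
$\varsigma_k\ell_k^0=\mu_k+O(T+\epsilon)$ for $k\in\cZ$. The other
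conditions defining $\ell^0$ show that the result is
$D(w)(1+O(T+\sqrt\epsilon))$. This proves (\ref{eq:depth}).

For (\ref{eq:lQ}), observe that $\int v_j=\int rw_{k_j}$ and
$\int Y_iY_j=\int r(Y_iv_j+Y_jv_i)$. So it suffices to treat
\[
 \int rw_{k_j},\qquad\int v_iv_j,\qquad\int Y_iv_j,\qquad\int rY_iv_j.
\]
Take the functional of least Euclidean norm which equals one on
\[
 Ae_{k_j},\qquad e_{k_i+k_j},\qquad F_2(e_{k_i},e_{k_j}),\qquad
 F_5(g_i,g_j),
\]
respectively, and vanishes on the rest of $\cV$. Applied to the formula
of Lemma~\ref{lem:exp}, it gives a fixed nonzero multiple of the
required integral. The only other contributions come from the sum over
$\cZ$ and from the remainder, and both are $O(D(w))$.
\qed

\section{Counter machines and quadratic functionals}
\label{sec:machine}

\subsection{Counter machines}
A \emph{counter machine} is a finite directed graph of states together
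with finitely many counters. Each edge $e$ adds a vector $c_e$ with
entries in $\{-1,0,1\}$ to the counters. An edge with $c_e=0$ may also
\emph{test} one counter, and then it can be used only when that counter
is zero.

The input $c$, a vector of nonnegative integers, is loaded by a special
edge $e_0$ with $c_{e_0}=c$. This edge leaves the initial state $q_0$,
and no other edge meets $q_0$. An \emph{accepting run} is a path from
$q_0$ to a final state $q_f$, started with zero counters, which respects
the tests and keeps the counters nonnegative. Its \emph{result} is the
final vector of counters. The machine may be nondeterministic. After
subdividing edges we can assume that there are no loops, and that any
two states are joined by at most one edge, in either direction.

We use the classical fact that a Turing machine can be simulated by a
counter machine, with the input word coded by the digits of an integer,
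so that a computation in space $p$ uses counter values at most
$2^{O(p)}$ \cite{Mi,FMR}.

\subsection{The functional}
In this section time runs over $s\in(-\infty,0]$. The inputs
$\omega_1,\dots,\omega_m$ are nonnegative and have compact support. We
put $v_j=\int_{-\infty}^s\omega_j$ and $Y_j=\int_{-\infty}^sv_j$, and
define basic functionals as before. Let
\[
 b(\omega)=\int_{-\infty}^0|s|^5|\omega(s)|\,ds.
\]
Constants now depend only on the machine and on $m$.

Let $H$ be a large integer which bounds the entries of $c$. For a vector
$\varphi=(\varphi_e)$ of \emph{flows} through the edges, define for each
state $q$ and each counter $i$
\[
 p_q(\varphi)=\mathbf 1_{q=q_0}+\sum_{e\text{ enters }q}\varphi_e
   -\sum_{e\text{ leaves }q}\varphi_e,\qquad
 p_i(\varphi)=\sum_ec_{e,i}\varphi_e.
\]
Then $\sum_qp_q=1$. Let $G_e$ be the sum of $p_q$ over the states which
are not endpoints of $e$, plus $p_i$ if $e$ tests the counter $i$. Let
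$I$ be the set of all counters and all states other than $q_0$. For
$i\in I$ the function $p_i$ is linear.

We assign three inputs to each edge and one to each $i\in I$, which is
possible if $m$ is large enough. We put
\[
 \varphi_e=2v_e,\qquad a_e=4(v_e^+-v_e^-),\qquad
 \Phi_e=\int_{-\infty}^sa_e,\qquad\psi_i=2Hv_i,
\]
and define
\begin{align*}
 P_1={}&\sum_e\int(\Phi_e-\varphi_e)^2ds
  +\sum_{i\in I}\int\Big(\int_{-\infty}^sp_i(\varphi)-\psi_i\Big)^2ds\\
  &+\sum_q\big(p_q(\Phi(0))-\mathbf 1_{q=q_f}\big)^2,\\
 P_2={}&\sum_e\int a_eG_e(\varphi)\,ds.
\end{align*}
The equation $P_1=0$ forces $a_e=\varphi_e'\geq0$ and $p_i\geq0$. Then
$P_2=0$ permits flow through $e$ only when $G_e=0$. Finally we set
\[
 \gamma=H^{-22},\qquad P=\gamma^{-100}P_1+\gamma^{-1}P_2,
\]
and we let $\Omega(\omega)$ be the vector of the numbers $p_i(\Phi(0))$,
where $i$ runs over the counters.

We have $\Phi_e(0)\Phi_{e'}(0)=\int(a_e\Phi_{e'}+a_{e'}\Phi_e)$. Hence
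$P-P(0)$ is a basic functional with integer coefficients, of norm at
most $H^{2203}$ for large $H$. The components of $\Omega$ are
combinations of the $\int v_j$ with coefficients $O(H)$.

\begin{lemma}
\label{lem:machine}
For all sufficiently large $H$ the following holds.
\begin{itemize}
\item[(i)] For each accepting run of length at most $H$ there is
$\omega$, with values in $[0,1]^m$ and support in $[-H,0]$, such that
$P(\omega)=0$ and $\Omega(\omega)$ is the result of the run.
\item[(ii)] Let $\omega$ have values in $[0,H]^m$ and
$P(\omega)+b(\omega)/4\leq H^7$. Then $P(\omega)\geq-1$, and
$\Omega(\omega)$ is within $1/H$ of the result of some accepting run.
\end{itemize}
\end{lemma}
\textbf{Proof:} (i) Give the steps of the run consecutive unit time
intervals ending at $0$. On an interval belonging to the edge $e$, let
$a_e=\varphi_e'$ be the tent function of height $2$, and let the other
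$a_{e'}$ vanish. On this interval $G_e=0$. At all times
$0\leq p_i\leq2H$, so we can take $\psi_i'=p_i$. All inputs then lie in
$[0,1]$, and $P_1=P_2=0$.

\medskip
(ii) \emph{Step 1: the constraints hold approximately.} Let
$V=\sum_jv_j$ and $b=b(\omega)$. Splitting the integral at
$|s|=(1+b)^{1/6}$ we get
\begin{equation}
 V(0)+\int V=\int(1+|s|)|\omega|\leq CH(1+b)^{1/3}.
 \label{eq:V}
\end{equation}
Hence $|P_2|\leq CH^3(1+b)^{2/3}$. Since $P_1\geq0$, the assumption
gives $b\leq CH^9\gamma^{-3}$.

It follows that $\Xi=\gamma^{-4}$ bounds $H^7+|P_2|/\gamma$ and the
total flow $\sum_e\varphi_e(0)$. It also bounds the supremum and the
variation of each $G_e$, and the Lipschitz constants of $p_i$,
$\Phi_e-\varphi_e$ and $\int p_i-\psi_i$. Here and below $p_i$, $p_q$
and $G_e$ are evaluated at $\varphi(s)$. In particular
$P_1\leq\gamma^{96}$.

A $\Xi$-Lipschitz function $g$ on a half-line satisfies
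$\sup|g|^3\leq3\Xi\int g^2$. Thus
\[
 |\Phi_e-\varphi_e|\leq\gamma^{30},\qquad
 \Big|\int_{-\infty}^sp_i-\psi_i\Big|\leq\gamma^{30}.
\]
If $i\in I$ and $p_i(s)=-y<0$, then the integral of $p_i$ over
$[s-y/\Xi,s]$ is at most $-y^2/(2\Xi)$. Since $\psi_i$ is nondecreasing,
this gives $y^2\leq4\Xi\gamma^{30}$. Using also the last sum in $P_1$,
and the fact that $p_{q_0}$ is nonincreasing, we obtain for all states
and counters
\begin{equation}
 p_q(s),\,p_i(s)\geq-\gamma^{10},\qquad
 |p_q(0)-\mathbf 1_{q=q_f}|\leq\gamma^{10}.
 \label{eq:almost}
\end{equation}

Integration by parts gives
$P_2=\sum_e\int G_e\,d\varphi_e+O(\gamma^{26})$. By (\ref{eq:almost})
the negative parts of the $G_e$ contribute $O(\gamma^6)$ to this sum.
Therefore $P\geq-1$ and $b\leq8H^7$. Now (\ref{eq:V}) shows that the
total flow is at most $H^4$.

Put $\eta=H^{-7}$. Since $P_2\leq\gamma H^7=H^{-15}$, we have
\[
 \sum_e\int\max(G_e,0)\,d\varphi_e\leq\eta^2.
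\]
Call the edge $e$ \emph{open} at time $s$ if $G_e(s)\leq\eta$, and
\emph{closed} otherwise. The total flow through closed edges is at most
$\eta$. When $e$ is open, (\ref{eq:almost}) shows that every summand of
$G_e$ has absolute value at most $2\eta$.

\medskip
\emph{Step 2: extraction of a run.} We construct times $s_0<s_1<\dots$
and a path $q_0,q_1,\dots$ with
\begin{equation}
 p_q(s_j)=\mathbf 1_{q=q_j}+O(\eta),
 \label{eq:ind}
\end{equation}
where the constant does not depend on $j$. We take $s_0$ to the left of
the support of $\omega$.

Given $s_j$, let $s'$ be the first later time at which $p_{q_j}=3\eta$,
and let $s'=0$ if there is no such time. On $[s_j,s']$ only edges
meeting $q_j$ can be open, so the other edges carry a total flow at most
$\eta$. If $e$ joins $q_j$ with $q$, then $e$ is the only edge at $q$
which can be open. Hence
\begin{equation}
 \varphi_e(s')-\varphi_e(s_j)=\pm\big(p_q(s')-p_q(s_j)\big)+O(\eta),
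 \label{eq:flow}
\end{equation}
with the plus sign exactly when $e$ leaves $q_j$.

If $p_{q_j}$ does not reach $3\eta$, then $q_j=q_f$ by
(\ref{eq:almost}). By (\ref{eq:flow}) all flows after $s_j$ are then
$O(\eta)$, and we stop.

Otherwise $p_{q_j}$ has dropped by almost $1$, so some edge was open in
$[s_j,s']$. Let $s''$ be the last time in this interval at which some
edge $e$ is open. Let $q_{j+1}$ be the endpoint of $e$ other than $q_j$,
and put $s_{j+1}=s'$. The flow between $s''$ and $s'$ is at most $\eta$.
So $p_q(s')=O(\eta)$ for all $q\neq q_{j+1}$, with an absolute constant,
and (\ref{eq:ind}) holds for $j+1$. Flows are nondecreasing, so
(\ref{eq:flow}) shows that $e$ leads from $q_j$ to $q_{j+1}$. It also
shows that on $[s_j,s_{j+1}]$ the flow through $e$ is $1+O(\eta)$, and
all other flows are $O(\eta)$.

The construction therefore stops after at most $2H^4$ steps. At each
time $s_j$ the numbers $p_i$ differ from the integer counter values
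along our path by $O(H^5\eta)=O(H^{-2})$. By (\ref{eq:almost}) those
integers are nonnegative. If the edge $e$ above tests the counter $i$,
then $|p_i(s'')|\leq2\eta$ and $p_i(s'')-p_i(s_j)=O(H\eta)$, so the
counter is zero. Our path is thus an accepting run, and its result
differs from $\Omega(\omega)$ by $O(H^{-2})$.
\qed

\section{Proofs of the main results}
\label{sec:proofs}

\subsection{From a machine to a cap}
Fix a machine, a sufficiently large $m$, and data as in
Theorem~\ref{thm:transfer}. Constants may now depend on the $\epsilon_k$
as well.

\begin{lemma}
\label{lem:cap}
For every sufficiently large $H$ and every input with entries at most
$H$, there are an affine function $h$ and an affine map $\Lambda$ of the
first $N$ coordinates such that:
\begin{itemize}
\item[(i)] for each accepting run of length at most $H$ there is
$x\in R$ with $h(x)\leq H^7-1$ and with $\Lambda(x)$ within $1/H$ of the
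result of the run;
\item[(ii)] if $x\in R$ and $h(x)\leq H^7$, then $\Lambda(x)$ is within
$2/H$ of the result of some accepting run.
\end{itemize}
\end{lemma}
\textbf{Proof:} Put $\delta=H^{-2300}$ and
$\epsilon_*=\min_{a\in\cF}\epsilon_a$, and assume that $\delta H\leq T$.
This is the only place where the required size of $H$ depends on $T$. To
an admissible perturbation we associate
\[
 \omega_j(s)=w_{k_j}(T+\delta s)/\epsilon_*,
\]
extended by zero for $s<-T/\delta$. For large $H$ these functions take
values in $[0,H]$.

The four types of integrals in a basic functional of $w$ are equal to
those of $\omega$ multiplied by $\epsilon_*\delta^2$,
$\epsilon_*^2\delta^3$, $\epsilon_*^2\delta^4$ and
$\epsilon_*^2\delta^5$, respectively. So
\[
 Q(w)=\epsilon_*\delta^6\big(P(\omega)-P(0)\big)
\]
is a basic functional with $\|Q\|=O(\delta H^{2203})=O(H^{-97})$. Define
\[
 h(x)=P(0)+\frac{(\ell^0+\ell_Q)(x-x^1)}{\epsilon_*\delta^6},\qquad
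 \hat D=\frac{D(w)}{\epsilon_*\delta^6}\geq b(\omega).
\]
For large $H$, Theorem~\ref{thm:transfer} gives
\begin{equation}
 P(\omega)+\hat D/4\leq h(x(T))\leq P(\omega)+3\hat D.
 \label{eq:h}
\end{equation}
The components of $\Omega(\omega)$ are basic functionals of $w$ of norm
$O(H\delta^{-2})$. By (\ref{eq:lQ}) there is an affine map $\Lambda$
with
\begin{equation}
 \Lambda(x(T))=\Omega(\omega)+O(H\delta^4\hat D).
 \label{eq:Lambda}
\end{equation}

For (i), take $\omega$ from Lemma~\ref{lem:machine}(i). Put
$w_{k_j'}=w_{k_j}$, and $w_k=0$ outside $\cF$. This perturbation is
admissible, and $\hat D=2b(\omega)\leq2mH^6$. The assertion follows from
(\ref{eq:h}) and (\ref{eq:Lambda}).

For (ii), inequality (\ref{eq:h}) shows that
Lemma~\ref{lem:machine}(ii) applies. In particular $P(\omega)\geq-1$, so
$\hat D\leq8H^7$. It remains to use (\ref{eq:Lambda}).
\qed

\subsection{Proof of Theorem~\ref{thm:main}}
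We use two machines, and we choose $m$ large enough for both. This
determines $N_0$, which depends only on $d$.

\medskip
\textbf{Part (a).} The first machine reads the code of a nonempty finite
set $\Sigma\subset\mathbb N^d$. It nondeterministically selects an
element of $\Sigma$, writes it in the first $d$ counters and accepts.

Choose $\Sigma$ and an affine map $\Psi$ of $\R^d$ such that
$\Psi(\Sigma)$ is within $\eta/2$ of $\mathcal K$. For large $H$ every
element of $\Sigma$ is produced by a run of length at most $H$. By
Lemma~\ref{lem:cap}, the first $d$ components of $\Lambda$ map the cap
$R\cap\{h\leq H^7\}$ onto a set within Hausdorff distance $2/H$ of
$\Sigma$. Composing with $\Psi$ and taking $H$ large proves (a).

\medskip
\textbf{Part (b), hardness.} The second machine recognizes a
PSPACE-complete language. For a given word we can take $H=2^p$, with $p$
polynomial in the length of the word, so that $H$ bounds the input and
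the length of a shortest accepting run, if there is one. By
Lemma~\ref{lem:cap},
\begin{equation}
 \inf_Rh\leq H^7-1\ \mbox{ for accepted words},\qquad
 \inf_Rh\geq H^7\ \mbox{ otherwise}.
 \label{eq:gap}
\end{equation}
Since $R$ is bounded, it remains to compute the coefficients of $h$ to
polynomially many digits in polynomial time, using the support function
as an oracle.

The coefficients of $P$ and $Q$ are explicit rational numbers of
polynomial length. The functionals $\ell^0$ and $\ell_Q$ are obtained
from $\cV(x^1,u^*)$ by linear algebra with a fixed invertible Gram
matrix. So we only need to approximate $\cV(x^1,u^*)$.

By Lemma~\ref{lem:sol} and the equation,
\[
 x(T)-x^1=\int_0^T(u-u^*)\,dt+O\Big(T\int_0^T|w|\,dt\Big).
\]
Let $\ell^+=3(\varsigma_1,\dots,\varsigma_N)$. If $\rho$ is small, then
both $\ell^+x$ and $\ell^+x+x_j$ attain their minima over $R$ at $x^1$,
for every $j$. The coordinate $x^1_j$ is the difference of these minima,
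so the oracle provides it. We have $|x_j^1|\leq Ce^{-Tj}$, and $\cV$ is
given by fixed expressions in $L$ and $B$. Hence $p'$ digits of $\cV$
can be computed in polynomial time from $O(p')$ digits of the first
$O(p')$ coordinates of $x^1$. This completes the reduction.

\medskip
\textbf{Part (b), the upper bound.} Let $n<\infty$. Apply the Euler
method with step $\tau$, with $u$ replaced by its mean value on each
step. The global error is $O(\tau)$, uniformly in $u$. This remains true
if the states and the mean values are rounded with precision $\tau^2$.

A nondeterministic machine can guess the rounded mean values one after
another, storing only the current state and the number of the step. For
the required accuracy $\log(1/\tau)$ is polynomial in the input length,
so this takes polynomial space. Savitch's theorem
$\mathrm{NPSPACE}=\mathrm{PSPACE}$ \cite{Sa} and bisection on the value
of $\ell\cdot x$ finish the proof.
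\qed

\subsection{Proofs of the corollaries}
\textbf{Proof of Corollary~\ref{cor:finite}:} Applying part (a) to
finite sets $\mathcal K$, we find caps with arbitrarily many connected
components. In an o-minimal structure the number of components is
bounded in each definable family, and compact subanalytic sets are
definable in such a structure \cite{DM}. This proves the first
assertion.

Consider now the admissible perturbations with at most $J$ polynomial
pieces of degree at most $J$. After rescaling each piece to $[0,1]$,
they are parametrized by a compact semialgebraic set, and $x(T)$ depends
analytically on the parameters. Their endpoints form a compact
subanalytic subset of $R$, which cannot be all of $R$.
\qed

\noindent\textbf{Proof of Corollary~\ref{cor:order}:} The constants in
Theorem~\ref{thm:transfer} do not depend on $T$. So in the reduction
above we may take $T=\delta H$. The functional $\ell^0+\ell_Q$ is
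bounded uniformly in $H$. By (\ref{eq:gap}) it suffices to find the
infimum of $(\ell^0+\ell_Q)(x-x^1)$ over $R$ with an error less than
$\epsilon_*\delta^6/2$.

The Taylor polynomial of degree six gives $x^1$, and hence this
functional, with an error $O(T^7)$. The assumed algorithm then gives the
infimum with an error $O(T^7)$. Since $T^7=\delta^6H^{-2293}$, this is
enough for large $H$.
\qed

\begin{thebibliography}{FMR}

\bibitem[AB]{AB} E. Asarin, A. Bouajjani, \emph{Perturbed Turing
machines and hybrid systems}, Proc. LICS 2001, 269--278.

\bibitem[AS]{AS} A. Agrachev, A. Sarychev, \emph{Navier--Stokes
equations: controllability by means of low modes forcing}, J. Math.
Fluid Mech. 7 (2005), 108--152.

\bibitem[BB]{BB} M. Blanc, O. Bournez, \emph{Measuring robustness of
dynamical systems. Relating time and space to length and precision},
arXiv:2301.12723.

\bibitem[BD]{BD} T. Brihaye, L. Doyen, G. Geeraerts, J. Ouaknine,
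J.-F. Raskin, J. Worrell, \emph{On reachability for hybrid automata over
bounded time}, Proc. ICALP 2011.

\bibitem[Bo]{Bo} O. Bournez, \emph{One polynomial field for every Euler
step and the flow: polynomial dynamics for P and PSPACE},
arXiv:2610.40025.

\bibitem[BS]{BS} F. Boarotto, M. Sigalotti, \emph{Time-optimal
trajectories of generic control-affine systems have at worst iterated
Fuller singularities}, arXiv:1705.10055.

\bibitem[CM]{CM} R. Cardona, E. Miranda, D. Peralta-Salas, F. Presas,
\emph{Constructing Turing complete Euler flows in dimension 3}, Proc.
Natl. Acad. Sci. USA 118 (2021).

\bibitem[DA]{DA} R. David, H. Alla, \emph{Discrete, Continuous, and
Hybrid Petri Nets}, Springer, 2005.

\bibitem[DM]{DM} L. van den Dries, C. Miller, \emph{Geometric categories
and o-minimal structures}, Duke Math. J. 84 (1996), 497--540.

\bibitem[FMR]{FMR} P. Fischer, A. Meyer, A. Rosenberg, \emph{Counter
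machines and counter languages}, Math. Systems Theory 2 (1968),
265--283.

\bibitem[GC]{GC} S. \v{Z}ivanovi\'c Gonzalez, P. Collins, L. Geretti,
D. Bresolin, T. Villa, \emph{Higher order method for differential
inclusions}, arXiv:2001.11330.

\bibitem[He]{He} D. Henry, \emph{Geometric Theory of Semilinear
Parabolic Equations}, Lecture Notes in Math. 840, Springer, 1981.

\bibitem[Ka]{Ka} A. Kawamura, \emph{Lipschitz continuous ordinary
differential equations are polynomial-space complete}, Comput.
Complexity 19 (2010), 305--332.

\bibitem[Ku]{Ku} I. Kupka, \emph{The ubiquity of Fuller's phenomenon},
in: Nonlinear Controllability and Optimal Control, Dekker, 1990,
313--350.

\bibitem[KZ]{KZ} T. Kapela, P. Zgliczy\'nski, \emph{A Lohner-type
algorithm for control systems and ordinary differential inclusions},
arXiv:0712.0910.

\bibitem[LS]{LS} S. {\L}ojasiewicz Jr., H. Sussmann, \emph{Some examples
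of reachable sets and optimal cost functions that fail to be
subanalytic}, SIAM J. Control Optim. 23 (1985), 584--598.

\bibitem[Mi]{Mi} M. Minsky, \emph{Computation: Finite and Infinite
Machines}, Prentice-Hall, 1967.

\bibitem[Sa]{Sa} W. Savitch, \emph{Relationships between
nondeterministic and deterministic tape complexities}, J. Comput. System
Sci. 4 (1970), 177--192.

\bibitem[Z]{Z} P. Zgliczy\'nski, \emph{Rigorous numerics for dissipative
partial differential equations II. Periodic orbit for the
Kuramoto--Sivashinsky PDE}, Found. Comput. Math. 4 (2004), 157--185.

\bibitem[ZM]{ZM} P. Zgliczy\'nski, K. Mischaikow, \emph{Rigorous
numerics for partial differential equations: the Kuramoto--Sivashinsky
equation}, Found. Comput. Math. 1 (2001), 255--288.

\end{thebibliography}

\end{document}
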